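\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Var}{\operatorname{Var}}

\title{Limits of Two-Sample Testing for Regression Discrepancy in Generalized Linear Models of Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether the squared $L_2$-discrepancy between two generalized linear models exceeds a tolerance can be tested at rate $n^{-1/2}$ when the number $s$ of active covariates is somewhat below $\sqrt n$. We determine how far this extends when the active set is known and $s=n^{\beta+o(1)}$, $0<\beta<1$. The links are known and increasing, with $k\ge2$ bounded derivatives. The two covariate distributions are unknown, sub-Gaussian and within Hellinger distance $\eta$. With $\omega=\sqrt{s/n}$, the minimax separation for the worst link is, up to logarithms,
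\[
n^{-1/2}+\omega^k\min(\eta,\omega)+\omega^{2k+1}.
\]
For $k=2$ and a common covariate distribution, the threshold for root-$n$ testing is therefore $\beta=4/5$. A second transition occurs at $\beta=2/3$. Below it, the model-based asymptotic variance is attainable. Above it, for a link that we construct, correctly specified models imitate misspecified ones, and no test can guarantee more local power than the model-free variance allows. This bound is attained for $\beta<4/5$. If continuous learning with errors is hard, the polynomial-time separation is $n^{-1/2}+\omega^k\eta+\omega^{2k}$, up to arbitrarily small powers of $n$. A polynomial gap between the two rates can thus occur for small and large covariate shifts, but not for intermediate ones.
\end{abstract}

\section{Introduction}

Before two datasets are pooled, or one is used to assist the analysis of the other, it is natural to ask whether their regression functions agree up to a tolerance. Tests based on the distance between regression curves have a long history; see \citet{munk1998} and \citet{dette2018}. Recently, \citet{peng2026} studied the problem for sparse generalized linear models (GLMs). They test whether the squared $L_2$-distance $d$, taken under the pooled covariate distribution, exceeds a tolerance $\Delta$, and they combine this test with a specification check for each model. Their procedure has nontrivial power at $d=\Delta+t/\sqrt n$. Its theory assumes twice differentiable links, sub-Gaussian covariates, estimators with an oracle-type expansion, and a number $s$ of active covariates that is smaller than $\sqrt n$ by a logarithmic factor.

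We ask which of these conclusions can survive when $s$ is larger. With an unknown active set, a barrier near $\sqrt n$ already arises for one coefficient of a linear model \citep{cai2017}. The oracle property invoked by \citet{peng2026} is meant to remove the difficulty of selecting variables, so we grant it in full and treat the active set as known. The difficulty that remains comes from the nonlinear links and the unknown covariate distributions.

The condition $s^2=o(n)$ is classical for plug-in estimators \citep{portnoy1988}, and the known ways past it use more smoothness or more knowledge of the design. \citet{lin2024} show that the jackknife reaches $s$ of order $n^{2/3}$, up to logarithms, for estimating equations with three derivatives. For a known functional with $k$ derivatives, the worst-case rate is $n^{-1/2}+(s/n)^{k/2}$ \citep{kz2021,kl2023}; see \citet{chang2026} for recent work on debiasing. With $k=2$ this gives $\sqrt n$ again. \citet{chen2024} allow $s$ proportional to $n$ in GLMs with Gaussian covariates of known covariance. These results do not determine the rate for $d$, which is an integral against an unknown distribution and involves two populations.

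This paper makes three contributions. First, we find the minimax separation, up to logarithms, as a function of the dimension, the smoothness of the links and the amount of covariate shift. Without shift, two derivatives suffice for root-$n$ testing up to $s=n^{4/5}$, and this exponent is sharp. Second, we find the corresponding rate for polynomial-time tests under a standard cryptographic assumption. With two derivatives and unrestricted shift, the exponent $1/2$ of \citet{peng2026} is optimal among such tests. As the shift decreases, the computational gap closes and then opens again. Third, we locate the point at which correct specification stops helping. For two derivatives and no shift, the local power obtained by \citet{peng2026} can be retained up to $s=n^{2/3}$. Between $n^{2/3}$ and $n^{4/5}$ the rate is unchanged, but the exact constant in our example is the model-free one. The same example limits the power of every specification check. All lower bounds use one fixed $C^k$ link, shared by the two populations.

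Several tools are borrowed. Estimating Taylor polynomials by products of independent copies follows \citet{kl2023}, and the use of two independent fits follows \citet{newey2018}. We also use minimum distance estimation as in \citet{yatracos1985}, and the Poisson estimator of an exponential \citep[see][]{beskos2006}. Hiding a non-Gaussian direction is an idea of \citet{dks2017}, and obtaining such distributions from a lattice problem by rejection sampling is due to \citet{bruna2021}. Our treatment of the information that the responses leak about the hidden direction resembles the Gaussian arguments of \citet{brakerski2020} and \citet{kim2023}.

Section 2 states the problem. Section 3 gives the separation rates. Section 4 treats local power and model misspecification, and Section 5 discusses the results. The proofs are in the appendices.

\medskip
\noindent{\bf Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms, and $Q[f]=\int f\,dQ$. The derivative of $g$ is $\dot g$, and $a\wedge b=\min(a,b)$. The standard normal distribution function is $\Phi$, with upper $\alpha$-quantile $z_{1-\alpha}$. Positive constants $c,C$ do not depend on $n$. All $O_p$ and $o_p$ statements are uniform over the model class. Throughout,
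\[
\omega=\sqrt{s/n},\qquad L=\log n,\qquad \ell=\omega L,\qquad \kappa=\ell+s^{-1/4}.
\]

\section{Problem Setup and Preliminary Definitions}

For $l=0,1$ we observe $n_l$ independent copies of $(X^{(l)},Y^{(l)})\in\R^s\times\R$, with law $P^{(l)}$ and covariate law $F_l$. The two samples are independent, and
\[
Y^{(l)}=m_l(X^{(l)})+\epsilon^{(l)},\qquad m_l(x)=g_l(x^\top\theta^{(l)}),\qquad \E(\epsilon^{(l)}\mid X^{(l)})=0 .
\]
We always assume that $n=n_0+n_1\to\infty$, $n_l/n\to\zeta_l\in(0,1)$ and $\log s/\log n\to\beta\in(0,1)$. Fix an integer $k\ge2$ and a constant $K$. Let $\mathcal Q$ be the set of laws on $\R^s$ under which $\|v^\top X\|_{\psi_2}\le K$ for every unit vector $v$.

\begin{condition}\label{c1}
The known function $g_l$ is $k$ times differentiable. It satisfies $|g_l(0)|\le K$, $|g_l^{(i)}|\le K$ for $1\le i\le k$, and $\dot g_l(t)\ge K^{-1}e^{-Kt^2}$.
\end{condition}

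\begin{condition}\label{c2}
$F_l\in\mathcal Q$, $F_l[xx^\top]\succeq K^{-1}I$, $\|\theta^{(l)}\|\le K$ and $\|\epsilon^{(l)}\|_{\psi_2}\le K$.
\end{condition}

For $\eta=\eta_n\in[0,\sqrt2]$, let $\mathcal P(\eta)$ be the set of pairs of laws that follow this model, satisfy Condition~\ref{c2}, and have
\[
\int\big(\sqrt{dF_0}-\sqrt{dF_1}\big)^2\le\eta^2 .
\]
Thus $\eta=0$ means a common covariate distribution, and $\eta=\sqrt2$ leaves the shift unrestricted. As in \citet{peng2026}, the discrepancy is
\[
d=F[\psi^2],\qquad \psi=m_0-m_1,\qquad F=\zeta_0F_0+\zeta_1F_1 .
\]
For a fixed tolerance $\Delta>0$, their joint null hypothesis says that both models are correct and $0<d\le\Delta$. The risk of a test $\phi$ at separation $\rho>0$ is
\[
\mathcal R_n(\phi,\rho)=\sup_{\mathcal P(\eta):\,0<d\le\Delta}\E\phi+\sup_{\mathcal P(\eta):\,d\ge\Delta+\rho}\E(1-\phi).
\]

\begin{remark}
The lower bounds below apply to any ambient dimension $p\ge s$, since independent Gaussian covariates with zero coefficients can be appended. The upper bounds on the rate apply to $p>s$ if a selection rule, run on a fixed fraction of the data, returns at most $Cs$ coordinates containing both supports with probability tending to one uniformly. One conditions on that fraction and uses the rest.
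\end{remark}

\section{Similarity Testing}

\subsection{Discrepancy estimation}\label{sec:est}

Split each sample into a fixed number of equal folds, depending only on $k$, and discard the remainder. The symbol $\PN^{(l)}$ denotes the average over a fold of sample $l$ that has not been used before. Its size $N$ is of order $n$. We drop $l$ while only one population is involved.

Let $\mathcal G$ be an antiderivative of $g$. The pilot $\check\theta$ minimizes the convex function $\PN[\mathcal G(X^\top\theta)-YX^\top\theta]$ over $\|\theta\|\le K+1$, to accuracy $1/n$, and is then rounded to the grid $n^{-1}\mathbb Z^s$. Put
\[
c_i(x)=\frac{g^{(i)}(x^\top\check\theta)}{i!},\qquad \check H=\PN[c_1(X)XX^\top],\qquad
T(x;t_1,\dots,t_{k-1})=\sum_{i=0}^{k-1}c_i(x)\,t_1\cdots t_i .
\]
Write $\check m=c_0$ and $\check\psi=\check m_0-\check m_1$. Starting from $D^{(0)}=0$, define
\begin{equation}\label{eq:iter}
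D^{(i+1)}=D_1+\check H^{-1}\PN\big[X\{Y-T(X;X^\top D_1,\dots,X^\top D_{k-1})\}\big],
\end{equation}
where $D_1,\dots,D_{k-1}$ are copies of $D^{(i)}$ computed on disjoint folds. Finally, let $\hat m(x)=T(x;x^\top D_1,\dots,x^\top D_{k-1})$ with such copies of $D^{(k)}$.

Compute two copies $\hat m_l,\hat m_l'$ for each population, with the same pilots but otherwise disjoint folds. Set $\hat\psi=\hat m_0-\hat m_1$ and $\hat\psi'=\hat m_0'-\hat m_1'$. On one further fold of each sample, form
\begin{align*}
\hat d^{\rm pl}&=\sum_l\zeta_l\PN^{(l)}[\hat\psi\hat\psi'],\\
\hat d^{\rm res}&=\hat d^{\rm pl}+\sum_l(-1)^l\,\PN^{(l)}\big[\hat\psi\,(Y-\hat m_l')+\hat\psi'(Y-\hat m_l)\big].
\end{align*}
Take expectations conditionally on the pilots $(\check\theta_l,\check H_l)$, and put $b_l=m_l-\E\hat m_l$ and $\bar\psi=\E\hat\psi$. Independence of the copies and the identity $\psi=\bar\psi+b_0-b_1$ give
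\begin{equation}\label{eq:bias}
d-\E\hat d^{\rm pl}=B_0,\qquad d-\E\hat d^{\rm res}=B_1+B_2,
\end{equation}
where
\[
B_0=F[(\psi+\bar\psi)(b_0-b_1)],\quad
B_1=2(F_1-F_0)[\bar\psi(\zeta_1b_0+\zeta_0b_1)],\quad
B_2=F[(b_0-b_1)^2].
\]
The functions $b_l$ are of order $\omega^k$, and no derivative of the links is left to expand them further. Their integrals can nevertheless be estimated, because independent covariate vectors are nearly orthogonal in high dimensions.

\begin{proposition}\label{prop}
Under Conditions~\ref{c1} and~\ref{c2}, there are estimators, computed from the pilots and further folds, such that
\[
|\hat B_0-B_0|+|\hat B_1-B_1|=O_p(\ell^k\kappa),\qquad |\hat B_2-B_2|=O_p(\ell^{2k}\kappa).
\]
\end{proposition}

These estimators involve an exhaustive search. Define
\[
\hat d^{\rm par}=\hat d^{\rm pl}+\hat B_0,\qquad
\hat d^{\star}=\hat d^{\rm res}+\hat B_2+\hat B_1\,\mathbb I(|\hat B_1|>\ell^k\kappa L).
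\]
Each of the four estimators of $d$ is finally averaged over the cyclic permutations of the folds. None of them uses $\eta$. The two relevant rates are
\[
r_n=\omega^k(\eta\wedge\omega)+\omega^{2k+1},\qquad r_n^{\rm poly}=\omega^k\eta+\omega^{2k}.
\]

\begin{theorem}\label{th:upper}
Under Condition~\ref{c1}, uniformly over $\mathcal P(\eta)$,
\[
\hat d^\star-d=O_p\big(n^{-1/2}+L^{2k+4}r_n\big),\qquad
\hat d^{\rm res}-d=O_p\big(n^{-1/2}+r_n^{\rm poly}\big).
\]
Hence the test that rejects when one of these estimators exceeds $\Delta+\rho_n/2$ has risk tending to zero, provided that $\rho_n$ divided by the corresponding bound tends to infinity.
\end{theorem}

The estimator $\hat d^{\rm res}$ runs in polynomial time. Here and below we ignore the rounding of real numbers, count an evaluation of $g_l^{(i)}$ as one operation, and assume that $n_0$, $s$ and $\eta$ can be computed from $n$ in polynomial time.

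\subsection{Statistical and computational lower bounds}

The bound for polynomial-time tests uses the hardness of continuous learning with errors (CLWE).

\begin{condition}\label{c3}
For each integer $A\ge1$, consider $10m^A$ independent pairs $(y,b)$ with $y\sim\N(0,I_m)$. In the planted case,
\[
b=\sqrt{8\pi m}\,y^\top\mathsf u+e\pmod{2\pi},
\]
where $\mathsf u$ is one uniformly random unit vector and $e\sim\N(0,m^{-4A})$ is independent noise. In the other case, $b$ is uniform and independent of $y$. No randomized polynomial-time algorithm distinguishes the two cases with an advantage bounded away from zero as $m\to\infty$.
\end{condition}

\citet{bruna2021} show that an efficient algorithm for CLWE with these parameters yields efficient quantum algorithms that approximate worst-case lattice problems within polynomial factors. Condition~\ref{c3} is used only for statements about polynomial time.

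\begin{theorem}\label{th:lower}
For each $k\ge2$ and $\Delta>0$, there are a constant $K$ and a bounded link $g_\star\in C^k$ satisfying Condition~\ref{c1} such that the following hold when $g_0=g_1=g_\star$.

{\rm (i)} If $\rho_n=o(n^{-1/2}+L^{-5k-3}r_n)$, then $\inf_\phi\mathcal R_n(\phi,\rho_n)\to1$.

{\rm (ii)} If Condition~\ref{c3} holds and $\rho_n=o(n^{-1/2}+n^{-\varepsilon}r_n^{\rm poly})$ for some $\varepsilon>0$, then every polynomial-time test has $\limsup_n\mathcal R_n(\phi_n,\rho_n)\ge1$.
\end{theorem}

The rates $r_n$ and $r_n^{\rm poly}$ have the same order exactly when $\omega^k\lesssim\eta\lesssim\omega$. Say that root-$n$ testing is possible if the risk can tend to zero whenever $\sqrt n\rho_n\to\infty$. Comparing the rates with $n^{-1/2}$ gives the following thresholds.

\begin{corollary}
Let $k=2$ and $\eta=n^{-h}$ with $h\in[0,\infty]$, and put
\[
\beta^\star=\min\{4/5,\ \max(2/3,\ 1/2+h)\},\qquad \beta^{\rm poly}=\min\{3/4,\ 1/2+h\}.
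\]
Root-$n$ testing over $\mathcal P(\eta)$ is possible for all links satisfying Condition~\ref{c1} if $\beta<\beta^\star$, and impossible for $g_\star$ if $\beta>\beta^\star$. Under Condition~\ref{c3}, the same holds for polynomial-time tests with $\beta^{\rm poly}$ in place of $\beta^\star$. The two thresholds coincide if and only if $1/6\le h\le1/4$.
\end{corollary}

\section{Local Power and Model Misspecification}

\subsection{Limiting distributions}

Let $H_l=F_l[\dot g_l(x^\top\theta^{(l)})xx^\top]$ and $G_l=F[\psi(x)\dot g_l(x^\top\theta^{(l)})x]$. Define
\begin{align*}
\sigma_d^2&=\sum_l\zeta_l\Var_{F_l}(\psi^2)+4\sum_l\zeta_l^{-1}P^{(l)}\big[(G_l^\top H_l^{-1}X)^2\epsilon^2\big],\\
\sigma_{\rm np}^2&=\sum_l\zeta_l\Var_{F_l}(\psi^2)+4\sum_l\zeta_l^{-1}P^{(l)}\big[\psi^2(X)\epsilon^2\big].
\end{align*}
The first is the variance in Theorem 1 of \citet{peng2026}, for parameter estimators with influence function $H_l^{-1}X\epsilon$. When $F_0=F_1$, the second is the variance of the influence function that uses no model for $m_0$ and $m_1$. It is familiar from the study of treatment effect heterogeneity \citep{levy2021}.

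\begin{theorem}\label{th:normal}
Assume Condition~\ref{c1}. There are estimators $\hat\sigma_d$ and $\hat\sigma_{\rm np}$ such that the following hold along every sequence in $\mathcal P(\eta)$ on which the corresponding variance is bounded away from zero.

{\rm (i)} If $\beta<k/(k+1)$, then $\sqrt n(\hat d^{\rm par}-d)/\hat\sigma_d\stackrel{D}{\longrightarrow}\N(0,1)$ for any $\eta$. If $\beta<1-1/k$, the same holds for $\hat d^{\rm pl}$.

{\rm (ii)} If $\eta=0$ and $\beta<2k/(2k+1)$, then $\sqrt n(\hat d^{\star}-d)/\hat\sigma_{\rm np}\stackrel{D}{\longrightarrow}\N(0,1)$. If $\eta=0$ and $\beta<1-1/(2k)$, the same holds for $\hat d^{\rm res}$.
\end{theorem}

Along these sequences, the one-sided tests with critical value $z_{1-\alpha}$ have asymptotic level $\alpha$. Their power at $d=\Delta+t/\sqrt n$ is
\[
1-\Phi(z_{1-\alpha}-t/\sigma)+o(1),
\]
with $\sigma=\sigma_d$ in (i) and $\sigma=\sigma_{\rm np}$ in (ii). The identity, logistic and probit links satisfy Condition~\ref{c1} for every $k$, with $K$ depending on $k$. For them, (i) covers every $\beta<1$ in polynomial time.

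\subsection{Power analysis beyond the threshold $k/(k+1)$}

The change of variance in Theorem~\ref{th:normal} cannot be avoided. In this subsection $g_0=g_1=g_\star$ and $K$ are as in Theorem~\ref{th:lower}. Call a sequence of tests \emph{valid} if $\limsup_n\E\phi_n\le\alpha$ along every sequence in $\mathcal P(0)$ with $0<d\le\Delta$ on which $\sigma_d\wedge\sigma_{\rm np}$ is bounded away from zero.

\begin{theorem}\label{th:power}
Let $\beta>k/(k+1)$. There is $\sigma_*>0$ with the following property. For every valid sequence of tests and every $t>0$, there is a sequence in $\mathcal P(0)$ along which
\[
\sqrt n(d-\Delta)\to t,\qquad \sigma_{\rm np}\to\sigma_*,\qquad 0<\lim_n\sigma_d^2\le\tfrac45\sigma_*^2,
\]
and $\limsup_n\E\phi_n\le1-\Phi(z_{1-\alpha}-t/\sigma_*)$.
\end{theorem}

By Theorem~\ref{th:normal}(ii), this bound is attained when $\beta<2k/(2k+1)$. The reason for the loss is that the covariate density can oscillate in step with the link, along a direction that the data cannot reveal. A correct model then looks like one whose regression function has been perturbed in a direction of our choice. The next result states this for model checking.

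\begin{theorem}\label{th:spec}
Let $n^{-1/2}\le\varrho_n\le\omega^{k+1}L^{-3k-3}$ and $w(x)=2x_2^2-1$. For every valid sequence of tests, there is a sequence of models with
\[
\E(Y^{(0)}\mid X)=g_\star(X^\top\theta^{(0)}),\qquad
\E(Y^{(1)}\mid X)=g_\star(X^\top\theta^{(1)})+\varrho_nw(X),
\]
along which $\limsup_n\E\phi_n\le\alpha$. These models satisfy Condition~\ref{c2}, $F_0=F_1$, $|w(X)|=1$ and $\E\{w(X)X\}=0$.
\end{theorem}

These are local misspecification alternatives of the form considered by \citet{peng2026}, and the test may be designed for this particular $w$. For $k=2$ and $2/3<\beta<4/5$, an excess discrepancy of order $n^{-1/2}$ remains detectable, while a misspecification that is larger by a power of $n$ can be missed by any valid test.

\section{Discussion}

The range of $s$ that permits root-$n$ tolerance testing depends on how the two samples were obtained. If subjects are randomized between the populations, then $\eta=0$ and two derivatives give the exponent $4/5$. In transfer learning with arbitrary covariate shift, the exponent is $2/3$, or $1/2$ in polynomial time under Condition~\ref{c3}.

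The results have several limits. The lower bounds concern a constructed link, so they describe what $k$ derivatives can guarantee and do not apply to the logistic or probit link. We have not determined the logarithmic factors, and we give no upper bound matching Theorem~\ref{th:spec}. The estimators use many folds and are meant to establish rates. Practical versions, and tolerances that shrink with $n$, remain to be studied.

\appendix
\section{Proofs of the Upper Bounds}

Write $f=O_*(a)$ if, for every $r<\infty$, the $L^r$ norm of $f$ is at most $C_ra$. For a function of $x$ alone this is required under every $Q\in\mathcal Q$, and otherwise under the relevant $P^{(l)}$. Such bounds multiply by H\"older's inequality. We have $x^\top v=O_*(\|v\|)$, $\|x\|=O_*(\sqrt s)$ and, by the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\|Q[xf]\|^2\le C\,Q[f^2],\qquad |(F_1-F_0)[f]|^2\le2\eta^2(F_0+F_1)[f^2].
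\end{equation}
We also use the following fact \citep[Remark 5.40]{vershynin2012}. For $N\ge s$ i.i.d.\ vectors in $\R^s$ with bounded sub-Gaussian norm, the empirical second moment matrix is within $C\sqrt{s/N}$ of its mean with probability at least $1-2e^{-cs}$. Fix a smooth function $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\subsection{The pilots and the iteration}

\begin{lemma}
We have $H\succeq cI$ and $\|\check\theta-\theta\|+\|\check H-H\|=O_p(\omega)$.
\end{lemma}

\begin{proof}
The Paley--Zygmund inequality and the sub-Gaussian tails give constants $c,C$ such that
\[
\{x:|x^\top\theta|\le C,\ c\le|x^\top v|\le C\}
\]
has probability at least $c$ for every unit $v$. With Condition~\ref{c1}, this gives $H\succeq c'I$. These sets have VC dimension $O(s)$, so all their empirical frequencies exceed $c/2$ with probability tending to one. On that event, for $0\le r\le1$, the loss at $\theta+rv$ exceeds the loss at $\theta$ by at least $c''r^2-r\|\PN[X\epsilon]\|$. Since $\E\|\PN[X\epsilon]\|^2\le C\omega^2$, convexity gives $\|\check\theta-\theta\|=O_p(\omega)$.

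Given $\check\theta$, the vector $c_1(X)^{1/2}X$ is sub-Gaussian. Also $\|F_l[c_1xx^\top]-H\|\le C\|\check\theta-\theta\|$, because $\dot g$ is Lipschitz. The bound on $\check H$ follows.
\end{proof}

From now on we condition on pilots whose errors are at most $M\omega$, and let constants depend on $M$. Since $M$ is arbitrary and the estimators do not use it, this suffices for $O_p$ statements. We write $O_2(a)$ for a random variable with conditional second moment at most $Ca^2$.

Call a random vector $D$ \emph{regular} if $\|\E D\|\le C\omega$ and $\operatorname{Cov}(D)\preceq Cn^{-1}I$. In that case
\[
\E(x^\top D)^2\le(x^\top\E D)^2+C\|x\|^2/n=O_*(\omega^2).
\]

\begin{lemma}\label{lem:affine}
Let $D_1,\dots,D_J$ be independent and regular, with $J$ fixed. Let $f(x,y;t_1,\dots,t_J)$ be affine in each $t_i$, with $O_*(1)$ coefficients. On a new fold with law $P$, put $S=\PN[f(X,Y;X^\top D_1,\dots,X^\top D_J)]$. Then $\E S$ is obtained by replacing $\PN$ with $P$ and each $D_i$ with $\E D_i$, and
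\[
S-\E S=(\PN-P)[f(\cdot\,;0)]+\sum_iP[x\,\partial_{t_i}f(\cdot\,;0)]^\top(D_i-\E D_i)+O_2(\omega n^{-1/2}).
\]
\end{lemma}

\begin{proof}
By linearity, take $f=c(x,y)t_1\cdots t_r$. The formula for the mean follows from independence, and the case $r=0$ is exact. For $r\ge1$, the second moment of $(\PN-P)[f]$ is at most
\[
N^{-1}P\Big[c^2\prod_{i\le r}\E(x^\top D_i)^2\Big]\le C\omega^{2r}/n .
\]
If $r=1$, then $P[f]-\E S$ is the stated linear term. If $r\ge2$, write $P[f]=D_1^\top P[xf_1]$ with $f_1=c\prod_{1<i\le r}x^\top D_i$. By \eqref{eq:cs}, its variance given $D_2,\dots,D_r$ is at most $Cn^{-1}P[f_1^2]$, whose mean is at most $C\omega^{2r-2}/n$. The same holds for each index, so the Efron--Stein inequality gives $\Var(P[f])\le C\omega^2/n$.
\end{proof}

Put $\delta=\theta-\check\theta$ and $u_i=\E D^{(i)}$. Write $T(x,t)=T(x;t,\dots,t)$ and $R(x,t)=g(x^\top\check\theta+t)-T(x,t)$. Taylor's theorem gives $|\partial_t^iR(x,t)|\le C|t|^{k-i}$ for $i\le2$. Let $R_\delta(x)=R(x,x^\top\delta)$. For $Q\in\mathcal Q$, define the linear map
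\[
(\mathcal A_Qr)(x)=r(x)-c_1(x)\,x^\top\check H^{-1}Q[xr].
\]

\begin{lemma}\label{lem:iter}
For $1\le i\le k$, the vector $D^{(i)}$ is regular. For each unit $v$,
\begin{equation}\label{eq:lin}
v^\top(D^{(i)}-u_i)=v^\top H^{-1}\PN[X\epsilon]+O_2(\omega n^{-1/2}),
\end{equation}
where $\PN$ refers to the last fold used. Moreover, $\|u_1-\delta\|\le C\omega^2$ and
\[
b=\mathcal A_{F_l}R_\delta+O_*(\omega^{k+1})=O_*(\omega^k).
\]
\end{lemma}

\begin{proof}
Suppose that $D^{(i)}$ is regular, as it is for $i=0$. Then
\begin{equation}\label{eq:T}
m(x)-T(x,x^\top u_i)=R_\delta(x)+c_1(x)\,x^\top(\delta-u_i)+O_*(\omega\|\delta-u_i\|).
\end{equation}
Take expectations in \eqref{eq:iter} and use $\|I-\check H^{-1}F_l[c_1xx^\top]\|\le C\omega$. This gives
\begin{equation}\label{eq:u}
u_{i+1}-\delta=\check H^{-1}F_l[xR_\delta]+O(\omega\|u_i-\delta\|),\qquad \|F_l[xR_\delta]\|\le C\omega^k .
\end{equation}
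Now apply Lemma~\ref{lem:affine} to \eqref{eq:iter}. The total linear coefficient of $D_1-u_i$ is $I-\check H^{-1}F_l[c_1xx^\top]$, and $Y-\check m=\epsilon+O_*(\omega)$. This proves \eqref{eq:lin} for $i+1$. With \eqref{eq:u}, it shows that $D^{(i+1)}$ is regular.

Iterating \eqref{eq:u} gives $\|u_i-\delta\|\le C\omega^{(i+1)\wedge k}$, and then $u_k-\delta=\check H^{-1}F_l[xR_\delta]+O(\omega^{k+1})$. Since $\E\hat m(x)=T(x,x^\top u_k)$, the claim about $b$ follows from \eqref{eq:T}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}

Both $\psi$ and $\bar\psi$ equal $\check\psi+O_*(\omega)$. It therefore suffices, for $l,l'\in\{0,1\}$, to estimate
\begin{equation}\label{eq:targets}
F_{l'}[\check\psi\,b_l]\ \text{ within }O_p(\ell^k\kappa),\qquad F[b_lb_{l'}]\ \text{ within }O_p(\ell^{2k}\kappa).
\end{equation}

\emph{Step 1: limiting the frequencies.} The function $R(x,t)\chi(t/\ell)$ is supported on $|t|\le2\ell$. For $i\le2$, its $i$th derivative in $t$ is bounded by $C\ell^{k-i}$. Write it as $\int e^{\ii\nu t}\Lambda(x,\nu)\,d\nu$. Plancherel's identity gives $\int\nu^{2i}|\Lambda|^2d\nu\le C\ell^{2k-2i+1}$. The Cauchy--Schwarz inequality with weight $1+\ell^2\nu^2$ then gives
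\begin{equation}\label{eq:four}
\int|\Lambda(x,\nu)|\,d\nu\le C\ell^k,\qquad \int|\nu\Lambda(x,\nu)|\,d\nu\le C\ell^{k-1}.
\end{equation}
With $\nu_0=s^{1/4}/\ell$, define the real function
\[
r_u(x)=\int_{|\nu|\le\nu_0}e^{\ii\nu x^\top u}\Lambda(x,\nu)\,d\nu .
\]
Then $|r_u|\le C\ell^k$ and $|r_u-r_{u'}|\le C\ell^{k-1}|x^\top(u-u')|$. The omitted frequencies contribute at most $C\ell^{k-1}/\nu_0=C\ell^ks^{-1/4}$. The event $|x^\top\delta|>\ell$ has probability at most $2e^{-cL^2}$. Since $\|u_1-\delta\|\le C\omega^2$, we obtain $R_\delta=r_{u_1}+O_*(\ell^k\kappa)$. Let $r^{(l)}$ denote $r_{u_1}$ for population $l$. By Lemma~\ref{lem:iter}, we may replace $b_l$ in \eqref{eq:targets} with $\mathcal A_{F_l}r^{(l)}$.

\emph{Step 2: replacing the covariate laws.} Let $\mathcal F$ consist of $\check\psi$ and the functions $x^\top v$, $c_1(x)x^\top v$ and $\ell^{-k}r_v(x)$, for $\|v\|\le1$ and both populations. For $f,f'\in\mathcal F$, the product $ff'$ has bounded $\psi_1$-norm under every $Q\in\mathcal Q$. It is Lipschitz in its vector indices, with constant $C\ell^{-1}(1+\|x\|)^2$. Bernstein's inequality on an $n^{-3}$-net of the indices, which has at most $e^{CsL}$ points, gives
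\[
\sup_{f,f'\in\mathcal F}|(\PN^{(l)}-F_l)[ff']|=O_p(\ell).
\]
As functions of the indices, the maps $Q[ff']$, $Q\in\mathcal Q$, are bounded and equicontinuous on a compact set. Hence a finite subset of $\mathcal Q$ approximates all of them within $1/n$. Let $\hat F_l$ be the member of this subset closest to $\PN^{(l)}$ in the displayed seminorm. The choice is measurable, because the pilots $\check\theta_l$ take finitely many values. Then
\[
\hat F_l\in\mathcal Q,\qquad \sup_{f,f'\in\mathcal F}|(\hat F_l-F_l)[ff']|=O_p(\ell).
\]
In particular, $\|(\hat F_l-F_l)[xr^{(l)}]\|=O_p(\ell^{k+1})$. Also $\ell^{-k}\mathcal A_{F_l}r^{(l)}$ is a combination of two members of $\mathcal F$ with bounded coefficients. Replacing $F_0,F_1$ everywhere with $\hat F_0,\hat F_1$ therefore changes the two targets by $O_p(\ell^{k+1})$ and $O_p(\ell^{2k+1})$.

Condition on $\hat F_0,\hat F_1$, and put $Q=\zeta_0\hat F_0+\zeta_1\hat F_1\in\mathcal Q$. The targets are now known linear and bilinear forms in $r^{(0)},r^{(1)}$. By \eqref{eq:cs} and $\hat F_l\le Q/\zeta_l$, these forms have norm at most $C$ on $L^2(Q)$.

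\emph{Step 3: unbiased estimation of $r^{(l)}$.} On a new fold, let $S_i=\check H^{-1}X_i\{Y_i-\check m(X_i)\}$. Then $\E S_i=u_1$ and $\Gamma=\E S_iS_i^\top\preceq CI$. Let $J$ be an independent Poisson variable with mean $N'=N/2$, and put
\[
\hat e(z)=\prod_{i\le J}(1+\ii z^\top S_i/N').
\]
Since $J\le N$ with probability tending to one, we may analyze $\hat e$ as if the fold were infinite. The Poisson generating function gives
\[
\E\hat e(z)=e^{\ii z^\top u_1},\qquad
\E\hat e(z)\overline{\hat e(z')}=\exp\{\ii(z-z')^\top u_1+z^\top\Gamma z'/N'\}.
\]
Thus $\hat r(x)=\int_{|\nu|\le\nu_0}\hat e(\nu x)\Lambda(x,\nu)\,d\nu$ is real and has mean $r_{u_1}(x)$. By \eqref{eq:four} and $|e^a-1|\le|a|e^{|a|}$, its covariance kernel satisfies
\[
|\mathcal C(x,x')|\le C\ell^{2k-2}\,\frac{|x^\top\Gamma x'|}{N'}\exp\Big(\frac{\nu_0^2|x^\top\Gamma x'|}{N'}\Big).
\]
Integrating the bound $Q[e^{v^\top x}]\le2e^{C\|v\|^2}$ over a Gaussian $v$ shows that $Q[e^{c\|x\|^2}]<\infty$. Since $\nu_0^2/N'\to0$, it follows that $\E Q[\hat r^2]<\infty$.

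For independent $x,x'\sim Q$, conditioning on $x'$ bounds the $L^r$ norm of $x^\top\Gamma x'$ by $Cr\sqrt s$. Hence $\|x^\top\Gamma x'\|_{\psi_1}\le C\sqrt s$. Because $\nu_0^2\sqrt s/N'=O(L^{-2})$, the covariance operator on $L^2(Q)$ has Hilbert--Schmidt norm
\[
\|\mathcal C\|_{\rm HS}\le C\ell^{2k-2}\sqrt s/n\le C\ell^{2k}s^{-1/2}.
\]

Substitute $\hat r$ into the forms of Step 2, using independent folds for the two arguments of a bilinear form. The results are unbiased. A linear form has variance at most $C\|\mathcal C\|_{\rm HS}$. A bilinear form, with arguments of means $r,r'$ and covariances $\mathcal C,\mathcal C'$, has variance at most
\[
C\big(\|\mathcal C\|_{\rm HS}\,Q[r'^2]+\|\mathcal C'\|_{\rm HS}\,Q[r^2]+\|\mathcal C\|_{\rm HS}\|\mathcal C'\|_{\rm HS}\big)\le C\ell^{4k}s^{-1/2}.
\]
This proves \eqref{eq:targets}. \qed

\subsection{Proofs of Theorems~\ref{th:upper} and~\ref{th:normal}}

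Fix one permutation of the folds. Write $c_{l1}$ for the function $c_1$ of population $l$. In each of $\hat m_l$ and $\hat m_l'$, only the first copy of $D^{(k)}$ has a nonzero linear coefficient in Lemma~\ref{lem:affine}. For $\hat d^{\rm pl}$ this coefficient is
\[
(-1)^lF[\check\psi c_{l1}x]=(-1)^lG_l+O(\omega).
\]
For $\hat d^{\rm res}$ it is
\[
(-1)^l\Big\{(F-F_l)[\check\psi c_{l1}x]+\sum_{l'}(-1)^{l'}F_{l'}[(m_{l'}-\check m_{l'})c_{l1}x]\Big\},
\]
which has norm $O(\eta+\omega)$ by \eqref{eq:cs}. Together with \eqref{eq:bias} and \eqref{eq:lin}, this gives
\begin{align}
\hat d^{\rm pl}+B_0-d&=\sum_l\Big\{\zeta_l(\PN^{(l)}-F_l)[\psi^2]+2(-1)^lG_l^\top H_l^{-1}\,\bar{\mathbb P}^{(l)}[X\epsilon]\Big\}+O_2(\omega n^{-1/2}),\label{eq:e1}\\
\hat d^{\rm res}+B_1+B_2-d&=\sum_l(\PN^{(l)}-P^{(l)})\big[\zeta_l\psi^2+2(-1)^l\psi\epsilon\big]+O_2\big((\eta+\omega)n^{-1/2}\big).\label{eq:e2}
\end{align}
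Here $\bar{\mathbb P}^{(l)}$ is an average over two folds of sample $l$. Lemma~\ref{lem:iter} and \eqref{eq:cs} give
\begin{equation}\label{eq:B}
|B_0|\le C\omega^k,\qquad |B_1|\le C\eta\omega^k,\qquad B_2\le C\omega^{2k}.
\end{equation}
This proves Theorem~\ref{th:upper} for $\hat d^{\rm res}$.

By Proposition~\ref{prop}, $|\hat B_1-B_1|\le\ell^k\kappa L/2$ with probability tending to one. On that event the thresholded estimator of $B_1$ has error at most $3(|B_1|\wedge\ell^k\kappa L)$. Next, $\ell^2s^{-1/4}$ is the geometric mean of $\ell^3L^3$ and $n^{-1/2}L^{-2}$. Hence, for $i\ge2$ and large $n$,
\begin{equation}\label{eq:amgm}
\ell^i\kappa\le2\ell^{i+1}L^3+n^{-1/2}L^{-2}.
\end{equation}
Applying this with $i=k$ and $i=2k$ proves Theorem~\ref{th:upper} for $\hat d^\star$.

For Theorem~\ref{th:normal}, note that $\omega^iL^C=o(n^{-1/2})$ when $\beta<1-1/i$. In each stated range, \eqref{eq:B} or \eqref{eq:amgm} shows that the remaining bias is $o_p(n^{-1/2})$. Averaging over the cyclic permutations turns every fold average in \eqref{eq:e1} and \eqref{eq:e2} into the average over all folds. The summands have bounded moments, so Lyapunov's theorem gives normal limits with variances $\sigma_d^2$ and $\sigma_{\rm np}^2$.

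To estimate these variances, replace $\psi$, $\epsilon$, $H_l$ and $G_l$ with $\check\psi$, $Y-\check m_l$, $\check H_l$ and $\sum_{l'}\zeta_{l'}\PN^{(l')}[\check\psi c_{l1}x]$. Each has error of order $\omega$. Averages over new folds are then consistent by Chebyshev's inequality. \qed

\section{Proofs of the Lower Bounds}

We take $\Delta=1/256$ and $Y\in\{-1,1\}$. Multiplying the responses and the link by $16\sqrt\Delta$ gives the general case.

\subsection{The link and the hard models}

Let $\mathcal T=\{-4,-1,0,1,3,4\}$. Choose a smooth $g_\circ$ with $|g_\circ|\le1/4$, bounded derivatives and $\dot g_\circ(t)\ge ce^{-|t|}$. We require it to take the values $(-5,-3,-1,1,3,5)/32$ at the points of $\mathcal T$, and to have slope one within distance $1/64$ of each of them. With $W=\sin+\cos$ and $j_0$ large, put
\[
g_\star(t)=g_\circ(t)+\sum_{t'\in\mathcal T}\sum_{j\ge j_0}j^{-1}2^{-jk}\,\chi\big(10j^2(t-t'-1/j)\big)\,W\big(2^j(t-t'-1/j)\big).
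\]
The terms have disjoint supports, and the $j$th has $C^k$ norm $O(1/j)$. Hence $g_\star\in C^k$, $|g_\star|\le1/2$, and Condition~\ref{c1} holds. For $t'\in\mathcal T$, $j\ge j_0$ and $|t|\le1/(10j^2)$,
\begin{equation}\label{eq:link}
g_\star(t'+1/j+t)=g_\circ(t')+1/j+t+j^{-1}2^{-jk}W(2^jt).
\end{equation}

Put $q=s-2$ and $\tau^2=1/(nL^3)$. Given $\Omega\in[L,n^{(1-\beta)/4}]$, choose $j$ so that $\nu=2^j$ satisfies $\Omega\le\nu\tau\sqrt q<2\Omega$. Then $j\asymp L$ and
\begin{equation}\label{eq:lambda}
\lambda:=j^{-1}\nu^{-k}\asymp\omega^k\Omega^{-k}L^{-1-3k/2}.
\end{equation}
In this appendix $\delta\sim\N(0,2\tau^2I_q)$ is a random parameter. Call it \emph{good} if $|\|\delta\|^2-2q\tau^2|\le L\tau^2\sqrt q$. This event has probability tending to one, and $L\tau^2\sqrt q=o(n^{-1/2})$.

The covariate is $X=(1,U,Z)$. Under the reference law $F_\circ$, the variable $U$ takes the values $-1,0,1$ with probabilities $1/4,1/2,1/4$, independently of $Z\sim\N(0,I_q)$. The \emph{phase} is $\vartheta=\nu Z^\top\delta$. We write $\langle\cdot\rangle$ for the average of a function over $\vartheta\in[0,2\pi]$.

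A \emph{template} consists of two functions for each population. The first is
\[
f_l(u,\vartheta)=1+\sum_{r=1}^3a_{lr}(u)\sin r\vartheta,\qquad \sum_r|a_{lr}(u)|\le\tfrac12 .
\]
The second, $\mu_l(u,\vartheta)$, is a trigonometric polynomial in $\vartheta$ of degree at most two, with $|\mu_l|\le1/5$. Given $\delta$, let $dF_l=f_l\,dF_\circ$. This is a probability law because $f_l-1$ is odd in $Z$. Let
\[
\E(Y^{(l)}\mid X)=\mu_l(U,\vartheta)+(2-l)Z^\top\delta\qquad\text{when }|Z^\top\delta|\le1/(30j^2).
\]
Outside this window the mean may be anything in $[-1,1]$. For good $\delta$, the window has probability $1-O(e^{-cL^2})$, so that choice does not matter. The \emph{mixture} of a template is the law of the two samples after integrating out $\delta$. Its \emph{visible means} are $\bar\mu_l(u)=\langle f_l(u,\cdot)\mu_l(u,\cdot)\rangle$.

Listing values in the order $u=-1,0,1$, set
\[
m_0^*(u)=g_\circ(4u)=\tfrac1{32}(-5,-1,5),\qquad m_1^*(u)=g_\circ(2u+1)=\tfrac1{32}(-3,1,3).
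\]
Then $\psi_*=m_0^*-m_1^*=\frac1{16}(-1,-1,1)$ has $\psi_*^2=\Delta$ and $\E\psi_*(U)=-1/32$. Let $\gamma$ be the smaller root of
\[
\E(\psi_*+\gamma)^2+2q\tau^2+2\lambda^2=\Delta .
\]
It satisfies $\gamma=O(q\tau^2)$, so $\nu\gamma\to0$. Take
\[
\theta^{(0)}=(1/j+\gamma,\ 4,\ 2\delta),\qquad \theta^{(1)}=(1+1/j,\ 2,\ \delta).
\]
By \eqref{eq:link}, the GLMs with link $g_\star$ and these parameters correspond to
\begin{equation}\label{eq:mu}
\mu_0=m_0^*+1/j+\gamma+\lambda W(2\vartheta+\nu\gamma),\qquad \mu_1=m_1^*+1/j+\lambda W(\vartheta).
\end{equation}
Since $1/2\le f_l\le3/2$, they satisfy Condition~\ref{c2} for every good $\delta$.

\begin{lemma}\label{lem:d}
Let $a_r=\zeta_0a_{0r}+\zeta_1a_{1r}$. For the models \eqref{eq:mu}, uniformly over good $\delta$,
\[
d=\Delta+\lambda\E\{\psi_*(a_2-a_1)\}-\lambda^2\E a_3
+o\big(\lambda\|a_1\|_\infty+\lambda\|a_2\|_\infty+\lambda^2\|a_3\|_\infty+n^{-1/2}\big),
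\]
where the expectations are over $U$.
\end{lemma}

\begin{proof}
Inside the window, $\psi=\psi_*+\gamma+Z^\top\delta+\lambda\Psi(\vartheta)$, where $\Psi=W(2\vartheta+\nu\gamma)-W(\vartheta)$. Since $\nu\|\delta\|\ge L$, the Gaussian characteristic function gives $F_\circ[(Z^\top\delta)^ie^{\ii r\vartheta}]=O(e^{-L^2/4})$ for $i\le2$ and nonzero integers $r$. With $f=\zeta_0f_0+\zeta_1f_1$, it follows that
\[
d=\E(\psi_*+\gamma)^2+\|\delta\|^2+2\lambda\E\{(\psi_*+\gamma)\langle f\Psi\rangle\}+\lambda^2\E\langle f\Psi^2\rangle+O(e^{-cL^2}).
\]
We have $2\langle f\Psi\rangle=a_2(\cos\nu\gamma-\sin\nu\gamma)-a_1$. The identity $W(a)W(b)=\cos(a-b)+\sin(a+b)$ gives
\[
\langle f\Psi^2\rangle=2-a_3\cos\nu\gamma+O(|a_1|+|a_2|).
\]
Now use the definition of $\gamma$.
\end{proof}

\begin{remark}
The difficulty of these models does not depend on having small coefficients. Apply an orthogonal map that sends the second basis vector to $s^{-1/2}(1,\dots,1)$, and the first to a vector with entries at most $(s-1)^{-1/2}$ in absolute value. With prior probability tending to one, every coordinate of both parameters then exceeds $1/(2\sqrt s)$.
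\end{remark}

\subsection{Only the visible means can be detected}

\begin{lemma}\label{lem:hide}
Consider two templates with the same visible means.

{\rm (i)} If all nonconstant Fourier coefficients of their $f_l$ and $\mu_l$ are $O(\omega/L)$, the total variation distance between their mixtures tends to zero.

{\rm (ii)} Let $n=m^A$ for a sufficiently large fixed $A$, let $\Omega=6\sqrt m$, and suppose that the templates are computable in polynomial time. Under Condition~\ref{c3}, no polynomial-time test distinguishes the mixtures with an advantage bounded away from zero.
\end{lemma}

\begin{proof}
\emph{A common reduction.} Write $\delta=\delta_{\rm o}+\delta_{\rm h}$, where the open part $\delta_{\rm o}$ and the hidden part $\delta_{\rm h}$ are independent $\N(0,\tau^2I_q)$ vectors. The \emph{auxiliary data} consist of the covariates and of conditionally independent signs $\xi_i\in\{-1,1\}$ with means $2\mu_l(U_i,\vartheta_i)$, where $l$ is the population of observation $i$. We generate the responses from $\delta_{\rm o}$ and the auxiliary data by a polynomial-time rule that does not depend on the template.

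Let $\mathbf Z$ be the $n\times q$ matrix with rows $Z_i^\top$. With probability tending to one, $\|\mathbf Z\|^2\le Cn$, and hence $2\tau^2\mathbf Z\mathbf Z^\top\preceq L^{-2}I$. On this event draw
\[
V\sim\N\big(2\mathbf Z\delta_{\rm o},\ L^{-2}I-2\tau^2\mathbf Z\mathbf Z^\top\big).
\]
Now $2\delta_{\rm o}=\delta+(\delta_{\rm o}-\delta_{\rm h})$, and $\delta_{\rm o}-\delta_{\rm h}\sim\N(0,2\tau^2I)$ is independent of $\delta$ and the auxiliary data. Given $\delta$ and the auxiliary data, therefore, $V\sim\N(\mathbf Z\delta,L^{-2}I)$. Draw $Y_i\in\{-1,1\}$ with mean $\xi_i/2+(2-l)V_i$, truncated to $[-1,1]$.

Given $\delta$ and the covariates, the $Y_i$ are independent. Inside the window their means are $\mu_l+(2-l)Z_i^\top\delta+O(e^{-cL^2})$. The output is thus within $o(1)$ of the mixture in total variation.

Let the \emph{reference data} be independent of $\delta_{\rm o}$, with covariates drawn from $F_\circ$ and signs of mean $2\bar\mu_l(U)$. Their law is the same for the two templates.

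\emph{Proof of (i).} The likelihood ratio of one auxiliary observation to one reference observation is
\[
\mathcal L_\delta=\frac{f_l(U,\vartheta)\{1+2\xi\mu_l(U,\vartheta)\}}{1+2\xi\bar\mu_l(U)} .
\]
It is a trigonometric polynomial in $\vartheta$ of degree at most five. Its constant term is one, and its other coefficients are $O(\omega/L)$. Under the reference law, $\mathcal L_\delta$ has mean one and $Z$ is independent of $(U,\xi)$. Hence
\[
0\le\E(\mathcal L_\delta\mathcal L_{\delta'})\le1+\frac{C\omega^2}{L^2}\max_{1\le|r|,|r'|\le5}\exp\Big(-\frac{\nu^2\|r\delta+r'\delta'\|^2}{2}\Big).
\]
Fix $\delta_{\rm o}$, and let $\delta,\delta'$ have independent hidden parts. Each $r\delta+r'\delta'$ is Gaussian with covariance $(r^2+r'^2)\tau^2I$. By Anderson's inequality, its squared norm is below $q\tau^2$ with probability at most $\mathbb P(\chi_q^2\le q/2)\le e^{-q/16}$. One plus the $\chi^2$-divergence of the auxiliary data from the reference data is therefore at most
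\[
\exp\big(CsL^{-2}e^{-\Omega^2/2}\big)+100\exp\big(CsL^{-2}-q/16\big)=1+o(1),
\]
uniformly in $\delta_{\rm o}$. Applying this to both templates proves (i).

\emph{Proof of (ii).} We are given $10n$ pairs $(y_i,b_i)$ as in Condition~\ref{c3}. For large $A$ we have $m<q$, and $\Omega$ lies in the permitted range. Draw $S$ with the law of $\nu\|\delta_{\rm h}\|$. Since $\nu\tau\sqrt q\ge6\sqrt m$, we have $S^2\ge8\pi m$ with probability tending to one.

Append an independent $y_i'\sim\N(0,I_{q-m})$ to $y_i$, and add $(S^2-8\pi m)^{1/2}y_{i1}'$ to $b_i$. Apply one Haar-distributed orthogonal matrix to all the vectors $(y_i,y_i')$, and call the results $Z_i$. Finally, draw $\delta_{\rm o}$ and add $\nu Z_i^\top\delta_{\rm o}$ to $b_i$.

In the planted case, the rotated secret has norm $S$ and a uniform direction, so it has the law of $\nu\delta_{\rm h}$. The $Z_i$ are standard normal and independent of it. Outside an event of vanishing probability, we thus have
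\[
b_i=\nu Z_i^\top\delta+e_i\pmod{2\pi},\qquad e_i\sim\N(0,n^{-4}).
\]
In the other case, the $b_i$ remain uniform and independent of the $Z_i$ and $\delta_{\rm o}$.

Assign $5n$ pairs to each population. Draw $U_i$ from its law under $F_\circ$, accept the pair with probability $f_l(U_i,b_i)/2$, and draw $\xi_i$ with mean $2\mu_l(U_i,b_i)$. Keep the first $n_l$ accepted triples, which exist with probability tending to one. The templates have bounded derivatives in $\vartheta$, so the noise changes some decision with probability $O(1/n)$. Up to $o(1)$ in total variation, we obtain the auxiliary data in the planted case and the reference data otherwise.

Choose one of the two templates by a fair coin, carry out this construction and the common reduction, and run the test. In the planted case, a test with advantage $c$ guesses the coin with probability $1/2+c/2+o(1)$. Otherwise it does so with probability $1/2+o(1)$. This contradicts Condition~\ref{c3} if $c$ is bounded away from zero.
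\end{proof}

\subsection{Proof of Theorem~\ref{th:lower}}

First take $F_0=F_1=F_\circ$, $\theta^{(1)}=(1,0,0)$ and $\theta^{(0)}=(-t,0,0)$ with $0\le t\le1/64$. Then $d=(1/16+t)^2$, and the Kullback--Leibler divergence from the model with $t=0$ is $O(nt^2)$. Taking $t=8\rho_n$ shows that the minimal risk tends to one along any subsequence on which $\sqrt n\rho_n\to0$. We may therefore assume $\rho_n\ge cn^{-1/2}$, passing to subsequences in (i). The hypotheses then become $\rho_n=o(L^{-5k-3}r_n)$ in (i) and $\rho_n=o(n^{-\varepsilon}r_n^{\rm poly})$ in (ii).

Use the means \eqref{eq:mu} with one of two pairs of densities. By Lemma~\ref{lem:d}, for good $\delta$,
\begin{align*}
f_0=1\pm a\sin\vartheta,\ f_1=1&:& d&=\Delta\pm(1+o(1))\zeta_0a\lambda/32+o(n^{-1/2}),\\
f_0=f_1=1\mp a'\sin3\vartheta&:& d&=\Delta\pm(1+o(1))a'\lambda^2+o(n^{-1/2}).
\end{align*}
The Hellinger distance between $F_0$ and $F_1$ is at most $a$ in the first pair and zero in the second. The only nonzero frequency of $\mu_0$ is two, and that of $\mu_1$ is one. In each pair, the visible means therefore do not depend on the sign.

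For (i), take $\Omega=L$, $a=(\eta\wedge\omega)/L$ and $a'=\omega/L$. By \eqref{eq:lambda},
\[
\max(a\lambda,a'\lambda^2)\ge cL^{-5k-3}r_n .
\]
For (ii), take $n=m^A$, $\Omega=6\sqrt m$, $a=\eta/3$ and $a'=1/2$. For large $A$, \eqref{eq:lambda} gives
\[
\max(a\lambda,a'\lambda^2)\ge cn^{-\varepsilon}r_n^{\rm poly}.
\]
In each case use the pair that attains the maximum. For large $n$ and good $\delta$, one sign gives $0<d\le\Delta$ and the other gives $d\ge\Delta+\rho_n$. The risk of a test is thus at least one minus its advantage between the two mixtures, up to $o(1)$. Lemma~\ref{lem:hide} completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:power}}

Take $\Omega=L$, and define
\[
v_l=1-(m_l^*)^2,\qquad \sigma_*^2=4\Delta\sum_l\zeta_l^{-1}\E v_l(U),\qquad
w_l=(-1)^l\frac{2\psi_*v_l}{\zeta_l\sigma_*^2}.
\]
Direct substitution gives
\begin{equation}\label{eq:dir}
2\E\{\psi_*(w_0-w_1)\}=1,\qquad \sum_l\zeta_l\E(w_l^2/v_l)=\sigma_*^{-2}.
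\end{equation}
For fixed $t\in\R$, use the means \eqref{eq:mu} and the common density
\[
f_0=f_1=1+\frac{2t}{\lambda\sqrt n}\{w_1(u)\sin\vartheta+w_0(u)\sin2\vartheta\}.
\]
Since $\beta>k/(k+1)$, its nonconstant coefficients are $o(\omega/L)$. For good $\delta$ the model belongs to $\mathcal P(0)$. By Lemma~\ref{lem:d} and \eqref{eq:dir}, it has $d=\Delta+(t+o(1))/\sqrt n$.

We next compute the variances. Uniformly over good $\delta$, we have $f_l\to1$ uniformly, while $m_l\to m_l^*$ and $\dot g_\star(X^\top\theta^{(l)})\to1$ in every $L^r$. Hence $\Var(\psi^2)\to0$ and $\sigma_{\rm np}\to\sigma_*$. Also $\|H_l-F_\circ[xx^\top]\|\to0$ and $\|G_l-F_\circ[\psi_*x]\|\to0$. Thus $G_l^\top H_l^{-1}X$ converges in $L^2$ to the linear projection of $\psi_*$, which is $(U-1/2)/16$. Since $\E(U-1/2)^2=3/4$ and $0.97\le v_l\le1$,
\[
\sigma_d^2\to4\Delta\sum_l\zeta_l^{-1}\E\{(U-1/2)^2v_l\}\in\big(0,\tfrac45\sigma_*^2\big].
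\]

The visible means are
\[
\bar\mu_{l,t}=m_l^*+1/j+(1-l)\gamma+(1+o(1))\,t\,w_l/\sqrt n .
\]
By Lemma~\ref{lem:hide}(i), the mixture is within $o(1)$ of the mixture for the template $(1,\bar\mu_{l,t})$, which has no oscillations. Give the latter template mean zero outside the window.

Fix $t_0<0<t$, consider these two nonoscillating templates, and reveal $\delta$. Let $\mathsf m_i$ be the conditional mean of $Y_i$ under $t_0$. The log-likelihood ratio of $t$ to $t_0$ is $\sum_i\log(1+e_i)$, where
\[
e_i=\frac{Y_i\,(\bar\mu_{l,t}-\bar\mu_{l,t_0})(U_i)}{1+Y_i\mathsf m_i}
\]
inside the window and $e_i=0$ outside. Given a good $\delta$, under $t_0$, the $e_i$ are independent, centered and $O(n^{-1/2})$. By \eqref{eq:dir}, their variances sum to $\varsigma^2+o(1)$, where $\varsigma=(t-t_0)/\sigma_*$. The log-likelihood ratio therefore converges to $\N(-\varsigma^2/2,\varsigma^2)$.

A valid test has rejection probability at most $\alpha+o(1)$ under the original mixture at $t_0$, and hence under its nonoscillating counterpart. By the Neyman--Pearson lemma, its rejection probability under either mixture at $t$ is at most $1-\Phi(z_{1-\alpha}-\varsigma)+o(1)$. Let $t_0\uparrow0$. For each $n$, choose a good $\delta$ at which the power is at most its prior average plus $o(1)$. This gives the required sequence. \qed

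\subsection{Proof of Theorem~\ref{th:spec}}

Take $\Omega=L$ and write $w(u)=2u^2-1$. Under $F_\circ$ we have $|w|=1$, $\E(wX)=0$ and $\E(\psi_*w)=1/32$. For the null, use the means \eqref{eq:mu} with
\[
f_0=f_1=1+2\varrho_n\lambda^{-1}w(u)\sin\vartheta .
\]
By \eqref{eq:lambda}, $\varrho_n/\lambda=o(\omega/L)$. Lemma~\ref{lem:d} gives $d=\Delta-(1+o(1))\varrho_n/16$ for good $\delta$, so the joint null holds. The variances have the same positive limits as in the preceding proof.

For the alternative, take $f_0=f_1=1$ and add $\varrho_nw$ to the regression function of population $1$. Both templates have visible means
\[
m_0^*+1/j+\gamma\qquad\text{and}\qquad m_1^*+1/j+\varrho_nw .
\]
By Lemma~\ref{lem:hide}(i), a valid test has average power at most $\alpha+o(1)$. Choose a good $\delta$ as before. \qed

\end{document}
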